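\documentclass{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{color}
\usepackage{mdframed}
\usepackage{empheq}
\usepackage{hyperref}

\definecolor{myblue}{rgb}{.8, .8, 1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Up}{Up}
\DeclareMathOperator{\Lo}{Lo}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\eps{\varepsilon}

\newmdtheoremenv{alg}{Algorithm}
\newmdtheoremenv{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On the price of not knowing the step size in three operator splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tuning the three operator splitting requires the Lipschitz constant $M$ of one nonsmooth term and the distance $D$ to a solution. We show that, for convex problems with known $M$, not knowing $D$ costs exactly a factor of two. For two nonsmooth terms in high dimension, the best worst-case error of a deterministic method with $k$ proximal calls is $(1+o(1))MD/k$ if $D$ is known. It is $(2+o(1))MD/k$ if $D$ is known only up to a factor $\rho$, where $\log\rho/\log k\to\infty$ and $\log\log\rho=o(\sqrt k)$. A third term that is $L$-smooth, with $L$ known, adds $\mathcal O_\eps((\log\log\rho)^2LD^2/k^2)$ to the upper bound $(2+\eps)MD/k$.
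\end{abstract}

\section{Introduction}

This note is about the choice of the step size in splitting methods for
\begin{empheq}[box=\mybluebox]{equation}\tag{OPT}\label{eq:opt}
  \argmin_{x \in \RR^p}\ F(x):=\underbrace{f(x)}_{\text{smooth}} + \underbrace{g(x) + h(x)}_{\text{nonsmooth}} \quad,
\end{empheq}
where the three terms are convex, $f$ is accessed through its $L$-Lipschitz gradient, and $g$ and $h$ through their separate proximal operators. Typical examples combine a loss with a constraint and a penalty, such as a group norm or a total variation. The three operator splitting of \citet{davis2017} solves \eqref{eq:opt} by iterating
\begin{empheq}[box=\mybluebox]{equation}\tag{ALG}\label{eq:alg}
  \begin{aligned}
  x &= \prox_{\gamma g}(y),  \\
  z &= \prox_{\gamma h}(2 x - y - \gamma \nabla f(x)), \\
  y^+ &= y - \gamma G(y),\qquad G(y):=(x-z)/\gamma .
  \end{aligned}
\end{empheq}
For $f=0$ this is the Douglas--Rachford method \citep{lions1979}, and choosing $\gamma$ amounts to choosing the penalty parameter of ADMM.

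\citet{pedregosa2016} bounded the gradient mapping $G$ in terms of the distance to a fixed point $y^*$, and drew from this bound the step size $4/(3L)$. The fixed point, however, is $y^*=x^*+\gamma u^*$ for a primal-dual solution $(x^*,u^*)$, so it moves with $\gamma$. The effect is easiest to see on function values. If $g$ is $M$-Lipschitz, $\|x^*\|\le D$ and $\gamma\le 1/L$, then $n$ iterations started at the origin give an averaged point $\bar z$ with
\begin{equation}\label{eq:classical}
F(\bar z)-F(x^*)\le \frac1n\Big(\frac{D^2}{\gamma}+\gamma M^2\Big).
\end{equation}
The right-hand side is smallest at $\gamma=D/M$, and a step that is off by a large factor loses a comparable factor. For a penalty, $M$ is explicit. The distance $D$ is not. If it is known up to a factor $\rho$, then a grid search multiplies the work by about $\log\rho$.

Many rules adapt the step during the run. They use residual balancing \citep{he2000}, ratios of primal and dual quantities \citep{lorenz2019,applegate2021}, line search \citep{pedregosa2018} or online scaling \citep{zhang2026}. To our knowledge, none has been shown to match \eqref{eq:classical} at its best $\gamma$ up to a constant. Smoothing \citep{nesterov2005} can be set up without $D$ for a prescribed accuracy, but then one does not know how long to run it. For stochastic subgradient methods, \citet{carmon2022} replaced the grid by a bisection with $\log\log\rho$ runs, and \citet{carmon2024} proved that with noise the price of adaptivity grows with $\rho$.

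We determine this price for splitting methods. It stays bounded, but it is not one.
\begin{itemize}
\item Given $M$ and $L$, a total of $(2+\eps)n+\mathcal O_\eps((\log\log\rho)^2)$ iterations of \eqref{eq:alg}, at adaptively chosen points and step sizes, attains the tuned bound $2MD/n$ whenever $D/M$ lies in a given subinterval of $(0,1/L]$ of ratio $\rho$ (Theorem~\ref{thm:search}).
\item The factor two is optimal. With $k$ proximal calls in high dimension, the leading term of the minimax error of deterministic methods is $MD/k$ for known $D$. It is $2MD/k$ when $\rho$ is superpolynomial in $k$ and $\log\log\rho=o(\sqrt k)$ (Theorem~\ref{thm:price}).
\item The roles of $D$ and $M$ can be exchanged. Given $D$, and for terms that are bounded below, this gives a $1/n$ rate for the objective and for the infeasibility even if no multiplier $u^*$ exists (Corollary~\ref{cor:multiplier}).
\end{itemize}
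These results count oracle calls and concern averaged iterates. We make no claim about arithmetic cost.

The upper bound comes from the fact that an iteration made with a wrong step size is not wasted. It gives primal information to one half of the competing hypotheses on the problem, and dual information to the other half. To share this information we combine projections as in level methods \citep{lemarechal1995}, multiplicative weights \citep{littlestone1994}, the weighted median of noisy binary search \citep{horstein1963}, and an average tilted by scale as in MetaGrad \citep{vanerven2016}. The lower bound uses a resisting oracle \citep{nemirovski1983} that works at many scales at once. For known $D$, the order of the rate is classical: see \citet{chen2014} for the upper bound and \citet{woodworth2016} for the lower bound with proximal oracles.

\section{Analysis}

We work under the following assumptions.
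\begin{itemize}
  \item[\bfseries (A1)] $f$ is convex and $L$-smooth, with $L\ge0$ known.
  \item[\bfseries (A2)] $g$ and $h$ are proper, closed and convex.
  \item[\bfseries (A3)] $F$ has a minimizer $x^*$, and $F^*:=F(x^*)$ is finite.
\end{itemize}
Distances are measured from the origin. A proximal call may use any point and any step size. Proximal and gradient calls also return the corresponding function value. We write $[t]_+=\max\{t,0\}$ and
$$\Lambda=\Lambda(\rho):=1+\ln(1+\ln\rho).$$
The symbol $C_\eps$ denotes constants that depend only on $\eps$, and $\mathcal O(\cdot)$ hides absolute constants.

Iterations with different step sizes have different fixed points, so their progress cannot be measured by one distance. We record instead the affine models that each iteration produces.

\begin{definition}[Probe]
A probe takes $(x_0,u_0,\gamma)$ and returns two affine functions $\ell(x)=\ell(0)+\langle s,x\rangle$ and $m(u)=m(0)-\langle r,u\rangle$ such that
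\begin{equation}\label{eq:probe}
m(u)-\ell(x)\le \frac1\gamma\|x-x_0\|^2+\gamma\|u-u_0\|^2\qquad\text{for all }x,u .
\end{equation}
Maximizing over $x$ and $u$ shows that this is equivalent to
\begin{equation}\label{eq:deep}
\ell(x_0)-m(u_0)\ge\frac14\Big(\gamma\|s\|^2+\frac1\gamma\|r\|^2\Big).
\end{equation}
A pair $(\ell,m)$ is called valid if $\ell\le F$ and it comes with points $x,z$ such that $r=x-z$ and $m(0)\ge f(z)+g(x)+h(z)$.
\end{definition}

\begin{definition}[Gap]
For the pairs $(\ell_t,m_t)$ collected so far, let
$$
\Lo(D)=\min_{\|x\|\le D}\max_t\ell_t(x),\qquad \Up(M)=\max_{\|u\|\le M}\min_t m_t(u),
$$
and $\gap(D,M)=\Up(M)-\Lo(D)$.
\end{definition}

New pairs can only raise $\Lo$ and lower $\Up$, and the gap is nondecreasing in $D$. By the minimax theorem, $\Up(M)$ is the minimum of $\bar m(0)+M\|\bar r\|$ over convex combinations $\bar m$ of the $m_t$. Suppose that the pairs are valid and $\|x^*\|\le D$. The minimizing combination, which depends on $M$ but not on $D$, then gives averages $\bar x,\bar z$ with
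\begin{equation}\label{eq:meaning}
f(\bar z)+g(\bar x)+h(\bar z)+M\|\bar x-\bar z\|-F^*\le\gap(D,M).
\end{equation}
If $g$ is $M$-Lipschitz, the left-hand side is at least $F(\bar z)-F^*$.

\begin{lemma}[An iteration is a probe]\label{lem:iteration}
For $\gamma L\le1$, one iteration of \eqref{eq:alg} at $y=x_0+\gamma u_0$ is a probe. Its output is valid, with $s=G(y)$ and $r=\gamma G(y)$.
\end{lemma}
\begin{proof}
Write $G=G(y)$. We have $a:=(y-x)/\gamma\in\partial g(x)$ and $b:=G-a-\nabla f(x)\in\partial h(z)$. Put $v=f(x)+g(x)+h(z)$ and
\begin{align*}
\ell(w)&=v+\langle\nabla f(x)+a,w-x\rangle+\langle b,w-z\rangle,\\
m(u)&=v+\langle\nabla f(x),z-x\rangle+\tfrac L2\|z-x\|^2-\langle u,x-z\rangle .
\end{align*}
This pair is valid by convexity and smoothness. Since $\gamma(a-u_0)=x_0-x$,
$$
\ell(x_0)-m(u_0)=\langle G,x_0-z\rangle-\gamma\langle a-u_0,G\rangle-\tfrac L2\gamma^2\|G\|^2=\gamma\Big(1-\frac{\gamma L}2\Big)\|G\|^2 .
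$$
This is at least $\gamma\|G\|^2/2$, which is \eqref{eq:deep}.
\end{proof}

The next lemma is the standard ergodic estimate \citep[cf.][]{davis2017,pedregosa2018} in this language.

\begin{lemma}[Constant step size]\label{lem:constant}
With $n$ probes at step size $\gamma$ one obtains $\gap(D,M)\le(D^2/\gamma+\gamma M^2)/n$ for all $D$ and $M$.
\end{lemma}
\begin{proof}
Start at $(0,0)$, and after each probe move to $x_0^+=x_0-\gamma s/2$ and $u_0^+=u_0-r/(2\gamma)$. By \eqref{eq:deep},
$$
m(u)-\ell(x)\le\tfrac1\gamma\big(\|x_0-x\|^2-\|x_0^+-x\|^2\big)+\gamma\big(\|u_0-u\|^2-\|u_0^+-u\|^2\big).
$$
Sum over the $n$ probes.
\end{proof}
For the probe of Lemma~\ref{lem:iteration} this update reads $y^+=y-\gamma G(y)$, so we recover \eqref{eq:alg} and \eqref{eq:classical}.

\medskip
{\bfseries Outline of the proof}. Lemma~\ref{lem:coarse} reduces the uncertainty to a finite list of scenarios. Lemmas~\ref{lem:survivor} and~\ref{lem:weight} show that a median rule refutes all of them in twice the time needed for one, which gives Theorem~\ref{thm:search}. Lemma~\ref{lem:long} builds a probe with the best possible constant per proximal call. Lemmas~\ref{lem:resist} and~\ref{lem:balance} construct the hard problems. Theorem~\ref{thm:price} puts the two sides together.

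\medskip
Suppose that probes are available for $\gamma\in[\gamma_{\min},\gamma_{\max}]$, and let $\rho=\gamma_{\max}/\gamma_{\min}$. Until Theorem~\ref{thm:search} we take $M=1$, so that the right step size for the radius $D$ is $D$ itself. Fix $0<\eps\le1/6$. Let $\mathcal D$ be a grid in $[\gamma_{\min},\gamma_{\max}]$ that contains both endpoints, has consecutive ratios at most $1+\eps$, and has $J\le2+\ln\rho/\ln(1+\eps)$ points.

\begin{lemma}[Coarse localization]\label{lem:coarse}
With at most $1+\log_2J$ probes one obtains $\gap(D,1)\le2D$ for all $D\in\mathcal D$.
\end{lemma}
\begin{proof}
Probe at $(0,0,\gamma)$ with $\gamma\in\mathcal D$. Then $\Up(1)\le m(0)+\|r\|$ and $\Lo(D)\ge\ell(0)-D\|s\|$. By \eqref{eq:deep} and $\|r\|-\|r\|^2/(4\gamma)\le\gamma$,
$$
\gap(D,1)\le D\|s\|+\gamma\big(1-\|s\|^2/4\big).
$$
If $\|s\|\le2$ and $D\ge\gamma$, or if $\|s\|\ge2$ and $D\le\gamma$, this is at most $D(\|s\|+1-\|s\|^2/4)\le2D$. So each probe settles $\gamma$ and all radii on one side of it, and we can bisect the remaining ones.
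\end{proof}

Let $V$ be the value of $\Up(1)$ after these probes, and fix a target $0<\theta\le\eps/2$. A \emph{scenario} is a pair $(D,\lambda)$ with
$$
D\in\mathcal D,\qquad \lambda=V-i\eps\theta D,\qquad i\in\{0,1,\dots,\lceil2/(\eps\theta)\rceil\}.
$$
Number the scenarios as $(D_j,\lambda_j)$, $j=1,\dots,S$. Scenario $j$ \emph{survives} as long as
$$\Up(1)\ge\lambda_j\qquad\text{and}\qquad\Lo(D_j)\le\lambda_j-\theta D_j .$$
Below, $\Pi$ is the projection onto the unit ball, and $\EE_{\mathcal A}$ is the average over $j\in\mathcal A$ with weights proportional to $w_j$.

\begin{alg}[Median search]\label{alg:search}\normalfont
Let $\eta=\eps/(16\sqrt\theta)$. Initialize $w_j=1$ and $\xi_j=u_j=0$ for every scenario, and repeat the following.
\begin{enumerate}
\item Choose a weighted median $c$ of the levels, so that $\mathcal A=\{j:\lambda_j\ge c\}$ and $\mathcal B=\{j:\lambda_j\le c\}$ each carry at least half of the weight.
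\item Choose $D^\circ$ so that $\mathcal B^-=\{j\in\mathcal B:D_j\le D^\circ\}$ and $\mathcal B^+=\{j\in\mathcal B:D_j\ge D^\circ\}$ carry at least fractions $\eps$ and $1-\eps$ of the weight of $\mathcal B$.
\item Probe at $(x_0,u_0,\gamma)$, where
$$
1/\gamma=\EE_{\mathcal B^+}[1/D_j],\qquad x_0=\gamma\,\EE_{\mathcal B^+}[\xi_j],\qquad u_0=\EE_{\mathcal A}[u_j].
$$
\item Let $\sigma=(\|s\|^2+2\eps\theta)^{1/2}$ and $\tau=(\|r\|^2/\gamma^2+2\eps\theta)^{1/2}$. For every $j$, compute
$$
\alpha_j=\frac{[\ell(D_j\xi_j)-\lambda_j+\theta D_j]_+}{\sigma D_j},\qquad
\beta_j=\frac{[\lambda_j-m(u_j)]_+}{\tau\gamma},
$$
and update
$$
\xi_j\leftarrow\Pi\Big(\xi_j-\frac{\alpha_js}{\sigma}\Big),\quad
u_j\leftarrow\Pi\Big(u_j-\frac{\beta_jr}{\tau\gamma}\Big),\quad
w_j\leftarrow w_je^{-\eta(\alpha_j^2+\beta_j^2)}.
$$
\end{enumerate}
\end{alg}

The step size is a harmonic mean of grid points, so it lies in $[\gamma_{\min},\gamma_{\max}]$.

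\begin{lemma}[Survivors keep their weight]\label{lem:survivor}
If scenario $j$ survives, then $w_j\ge e^{-2\eta}$.
\end{lemma}
\begin{proof}
There are $\xi^*,u^*$ in the unit ball with $\ell_t(D_j\xi^*)\le\lambda_j-\theta D_j$ and $m_t(u^*)\ge\lambda_j$ for all probes made so far. At a step with $\alpha_j>0$ we thus have $\langle s,\xi_j-\xi^*\rangle\ge\sigma\alpha_j$. Since $\|s\|\le\sigma$, the update lowers $\|\xi_j-\xi^*\|^2$ by at least $\alpha_j^2$. Likewise, $\beta_j>0$ implies $\langle r,u_j-u^*\rangle\ge\tau\gamma\beta_j$, and $\|u_j-u^*\|^2$ drops by at least $\beta_j^2$. Both squared distances start at $1$ or less, so the sum of $\alpha_j^2+\beta_j^2$ over all steps is at most $2$.
\end{proof}

\begin{lemma}[Decreasing total weight]\label{lem:weight}
Each step of Algorithm~\ref{alg:search} removes at least a fraction $(1-3\eps)\eta\theta/2$ of the total weight.
\end{lemma}
\begin{proof}
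Put $\kappa=\ell(0)-c$. Replacing $\lambda_j$ by the median gives
$$
\alpha_j\ge a_j:=\frac{\langle s,\xi_j\rangle+\kappa/D_j+\theta}{\sigma}\quad(j\in\mathcal B),\qquad
\beta_j\ge b_j:=\frac{c-m(u_j)}{\tau\gamma}\quad(j\in\mathcal A).
$$
We will use $1-e^{-t}\ge t/(1+t)$ for $t\ge0$.

Suppose first that $\kappa>2\sigma D^\circ$. Then $\alpha_j\ge1$ on $\mathcal B^-$, so the fraction removed is at least $\frac\eps2\cdot\frac{\eta}{1+\eta}$. This is at least $\eta\theta/2$, because $\theta(1+\eta)=\theta+\eps\sqrt\theta/16\le\eps$.

Suppose now that $\kappa\le2\sigma D^\circ$. Then $a_j\le3+\sqrt{\theta/(2\eps)}\le4$ on $\mathcal B^+$. Let $\bar a=\EE_{\mathcal B^+}[a_j]$ and $\bar b=\EE_{\mathcal A}[b_j]$, and note that $|b_j-\bar b|\le2$ on $\mathcal A$. By the choice of $(x_0,u_0,\gamma)$ and by \eqref{eq:deep},
$$
\sigma\bar a+\tau\bar b=\theta+\frac{\ell(x_0)-m(u_0)}{\gamma}\ge(1-\eps)\theta+\frac{\sigma^2+\tau^2}4 .
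$$
We have $\sigma\bar a-\sigma^2/4\le[\bar a]_+^2$, and similarly for $\bar b$. Hence the numbers $\hat a=\min\{[\bar a]_+,\sqrt\theta\}$ and $\hat b=\min\{[\bar b]_+,\sqrt\theta\}$ satisfy $\hat a^2+\hat b^2\ge(1-\eps)\theta$.

We now bound the squares $\alpha_j^2$ and $\beta_j^2$ from below by tangent lines. Define
$$
\zeta_j=\mathbf 1_{j\in\mathcal B^+}\big(2\hat aa_j-\hat a^2\big)+\mathbf 1_{j\in\mathcal A}\big(2\hat b(b_j-\bar b+\hat b)-\hat b^2\big).
$$
Either $\hat b=0$ or $\hat b\le\bar b$, so $\zeta_j\le\alpha_j^2+\beta_j^2$. The bounds on $a_j$ and $b_j-\bar b$ give $\eta\zeta_j\le16\eta\sqrt\theta=\eps$. Therefore
$$
1-e^{-\eta(\alpha_j^2+\beta_j^2)}\ge\frac{\eta\zeta_j}{1+\eps},
$$
which is trivial when $\zeta_j\le0$. The first bracket in $\zeta_j$ has average at least $\hat a^2$ on $\mathcal B^+$, and the second has average $\hat b^2$ on $\mathcal A$. So the weighted average of $\zeta_j$ over all scenarios is at least
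$$
\frac{1-\eps}2\,\hat a^2+\frac12\,\hat b^2\ge\frac{(1-\eps)^2\theta}2 .
$$
The lemma follows from $(1-\eps)^2/(1+\eps)\ge1-3\eps$.
\end{proof}

{\bfseries Remark}. With a single scenario, $\mathcal A$ and $\mathcal B^+$ would both carry all of the weight. Here each carries about half. This is the only loss that does not vanish with $\eps$.

\begin{theo}[Step size search]\label{thm:search}
Let $\eps\in(0,1)$ and $n\ge1$. Suppose that probes are available for $\gamma\in[\gamma_{\min},\gamma_{\max}]$, and let $\rho=\gamma_{\max}/\gamma_{\min}$. Given one of the two numbers $M,D>0$, a deterministic method with at most
$$(2+\eps)n+C_\eps\Lambda^2$$
probes obtains $\gap(D,M)\le2DM/n$ simultaneously for all values of the other number such that $D/M\in[\gamma_{\min},\gamma_{\max}]$.
\end{theo}
\begin{proof}
It suffices to prove the bound with $2+\mathcal O(\eps)$ for $\eps\le1/6$ and $n\ge4/\eps$.

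Let first $M=1$ be given, and take $\theta=2/((1+\eps)^2n)$. Apply Lemma~\ref{lem:coarse}, and then run Algorithm~\ref{alg:search} for
$$
N=\Big\lceil\frac{2(2\eta+\ln S)}{(1-3\eps)\eta\theta}\Big\rceil=\Big\lceil\frac1{1-3\eps}\Big(\frac4\theta+\frac{32\ln S}{\eps\sqrt\theta}\Big)\Big\rceil
$$
steps. By Lemma~\ref{lem:weight} the total weight ends below $e^{-2\eta}$. By Lemma~\ref{lem:survivor} no scenario survives.

Suppose that $\gap(D,1)>(1+\eps)\theta D$ for some $D\in\mathcal D$. Then $V\ge\Up(1)>\Lo(D)\ge V-2D$, so there is a scenario $(D,\lambda)$ with $\Up(1)-\eps\theta D<\lambda\le\Up(1)$. This scenario survives, a contradiction. Rounding up to the grid, we get $\gap(D,1)\le(1+\eps)^2\theta D=2D/n$ for all $D\in[\gamma_{\min},\gamma_{\max}]$.

To count the probes, note that $\ln S=\mathcal O(\Lambda+\ln(n/\eps))$. The inequalities $\sqrt n\,\Lambda/\eps\le\eps n+\Lambda^2/\eps^3$ and $\sqrt n\ln(n/\eps)/\eps\le\eps n+C_\eps$ give $N+1+\log_2J\le(2+\mathcal O(\eps))n+C_\eps\Lambda^2$.

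For a general given $M$, define a new probe that calls the old one at $(x_0,Mu_0,\gamma/M)$ and returns $\ell/M$ and $m(M\,\cdot)/M$. It satisfies \eqref{eq:probe}, and its gap at $(D,1)$ is $\gap(D,M)/M$. Finally, \eqref{eq:probe} is invariant under $(x,u,\ell,m,\gamma)\mapsto(u,x,-m,-\ell,1/\gamma)$. This substitution exchanges the two arguments of the gap, which settles the case of a given $D$.
\end{proof}

With Lemma~\ref{lem:iteration} and \eqref{eq:meaning}, this proves the first claim of the introduction. When $D/M>1/L$, the best step allowed in \eqref{eq:classical} is $1/L$, which needs no search. The case of a given $D$ requires neither Lipschitz continuity nor a qualification condition.

\begin{corollary}[A rate without multipliers]\label{cor:multiplier}
Let $D\ge\|x^*\|$ be given, with $D>0$, and let $0<\gamma_{\min}\le\gamma_{\max}$ with $\gamma_{\max}L\le1$. Suppose that $\Delta:=F^*-\inf g-\inf(f+h)$ is finite. Then $(2+\eps)n+C_\eps\Lambda^2$ iterations of \eqref{eq:alg}, at adaptively chosen points and step sizes, give $\bar x,\bar z$ with
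$$
f(\bar z)+g(\bar x)+h(\bar z)\le F^*+\frac{2D^2}{\gamma_{\max}n},\qquad
\|\bar x-\bar z\|\le\frac{2D}n+\frac{\gamma_{\min}\Delta}{D}.
$$
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:search}, for each $M\in[D/\gamma_{\max},D/\gamma_{\min}]$ some convex combination of the $m_t$ satisfies $\bar m(0)+M(\|\bar r\|-2D/n)\le F^*$. The left-hand side is convex in the combination and affine in $M$. By the minimax theorem, one combination works for all these $M$. Evaluate at the two endpoints, and use $\bar m(0)\ge f(\bar z)+g(\bar x)+h(\bar z)\ge F^*-\Delta$.
\end{proof}

{\bfseries Remark}. Any $\gamma_{\min}\le D^2/(n\Delta)$ gives $\|\bar x-\bar z\|\le3D/n$, so a bound on $\Delta$ enters the cost only through $\Lambda$. If $f$ is affine, the same is true of the accuracy in the objective. The closest earlier guarantee that we know is that of level-set methods \citep{aravkin2019}, which solve logarithmically many subproblems over sublevel sets.

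\medskip
The iteration \eqref{eq:alg} does not have the best constant per proximal call. To get it we use Peaceman--Rachford steps \citep{lions1979} with trapezoidal weights, and we treat $f$ as in the accelerated method of \citet{auslender2006}.

\begin{lemma}[Long probes]\label{lem:long}
Let $0<\eps\le1/6$, let $B\ge1/\eps$ be an integer, and let $\gamma L\le\eps^2B/4$. With $2B+1$ proximal calls and $B+1$ gradient calls one can compute a valid pair $(\ell,m)$ such that $(Q\ell,Qm)$ satisfies \eqref{eq:probe}, where $Q=4(1-2\eps)B$.
\end{lemma}
\begin{proof}
Let $T=\lceil\eps B\rceil$. Put $\nu_t=\min\{t,T\}$ for $1\le t\le B$ and $\nu_0=\nu_{B+1}=0$. Put $\omega_t=(\nu_{t-1}+\nu_t)/2$ and $A_t=\nu_1+\dots+\nu_t$. Then $\nu_t^2\le2A_t$, and $A:=A_B=\sum_t\omega_t\ge T(B-T/2)$.

We keep two points $y_g,y_h$, each carrying a mass. Initially $y_g=x_0+\gamma u_0$ and $y_h=x_0-\gamma u_0$, both with mass $T/2$. To merge a mass into one of them means to pass to the center of mass. Let $z_0=\bar z_0=x_0$. For $t=1,\dots,B+1$ do the following.
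\begin{itemize}
\item Let $x_t=\prox_{\gamma g}(y_g)$ and $a_t=(y_g-x_t)/\gamma$. Take mass $\omega_t$ from $y_g$, place it at $x_t-\gamma a_t$, and merge it into $y_h$.
\item If $t\le B$, let $q_t=(A_{t-1}\bar z_{t-1}+\nu_tz_{t-1})/A_t$ and, with one proximal call,
$$
z_t=\argmin_z\ h(z)+\langle\nabla f(q_t),z\rangle+\frac L{\nu_t}\|z-z_{t-1}\|^2+\frac1{2\gamma}\|z-y_h\|^2 .
$$
Let $b_t=(y_h-z_t)/\gamma$ and $\bar z_t=(A_{t-1}\bar z_{t-1}+\nu_tz_t)/A_t$. Take mass $\nu_t$ from $y_h$, place it at $z_t-\gamma b_t$, and merge it into $y_g$.
\end{itemize}
In both cases the mass left behind is $(T-\nu_t)/2\ge0$.

Fix $x,u$ and consider the energy
$$\operatorname{mass}(y_g)\,\|y_g-x-\gamma u\|^2+\operatorname{mass}(y_h)\,\|y_h-x+\gamma u\|^2 .$$
It starts at $T(\|x-x_0\|^2+\gamma^2\|u-u_0\|^2)$. By polarization and convexity of the squared norm, the two steps lower it by at least $4\gamma\omega_t\langle a_t-u,x_t-x\rangle$ and $4\gamma\nu_t\langle b_t+u,z_t-x\rangle$. Hence
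$$
\Sigma:=\sum_t\omega_t\langle a_t-u,x_t-x\rangle+\sum_t\nu_t\langle b_t+u,z_t-x\rangle\le\frac T4\Big(\frac{\|x-x_0\|^2}\gamma+\gamma\|u-u_0\|^2\Big).
$$

Let $f_t$ be the linearization of $f$ at $q_t$, and let $c_t=b_t-\nabla f(q_t)-\frac{2L}{\nu_t}(z_t-z_{t-1})$, which belongs to $\partial h(z_t)$. With $\bar x=\sum_t\omega_tx_t/A$, the following pair is valid:
\begin{align*}
A\,\ell(x)&=\sum_t\omega_t\big(g(x_t)+\langle a_t,x-x_t\rangle\big)+\sum_t\nu_t\big(f_t(x)+h(z_t)+\langle c_t,x-z_t\rangle\big),\\
A\,m(u)&=Af(\bar z_B)+\sum_t\omega_tg(x_t)+\sum_t\nu_th(z_t)-A\langle u,\bar x-\bar z_B\rangle .
\end{align*}
Since $\bar z_t-q_t=\nu_t(z_t-z_{t-1})/A_t$, smoothness and convexity give
$$A_tf(\bar z_t)\le A_{t-1}f(\bar z_{t-1})+\nu_tf_t(z_t)+L\|z_t-z_{t-1}\|^2 .$$
Summing over $t$, we obtain
$$
A\big(m(u)-\ell(x)\big)\le\Sigma+L\sum_t\big(\|z_t-z_{t-1}\|^2-2\langle z_t-z_{t-1},z_t-x\rangle\big)\le\Sigma+L\|x-x_0\|^2,
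$$
because the terms of the last sum equal $\|z_{t-1}-x\|^2-\|z_t-x\|^2$. As $L\le\eps T/(4\gamma)$, inequality \eqref{eq:probe} holds after multiplying $(\ell,m)$ by any positive factor up to $4A/((1+\eps)T)$. This number is at least $Q$, since $T\le2\eps B$.
\end{proof}

We turn to the lower bound, for which $f=0$. Fix a deterministic method with $k$ proximal calls, a dimension $p\ge3k+2$, and numbers $0<\eps\le1/2$ and $\theta>0$. We build $g$ and $h$ as maxima of affine \emph{pieces}, starting with none and adding pieces as the method runs. If the added pieces do not exceed the function at the points already returned, then all earlier answers remain correct.

Scenario $j$ now has radius $D_j=R^j$, where $R=k/\eps^2$, and tolerance $\tau_j=\eps\theta D_j/k$. It carries vectors $\xi_j,u_j$, initially zero. A finite nonempty set of scenarios is \emph{active}, and this set can only shrink. Before call $t$ we choose a positive, bounded and continuous function $d_t$ on $[0,\infty)$.

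Suppose that call $t$ is made at $(y,\gamma)$. Let $\varsigma=1$ if it is a call to $g$, and $\varsigma=-1$ if it is a call to $h$. Choose orthonormal vectors $e_t,e_t'$ that are orthogonal to the earlier ones and to all query points so far. For $c\ge0$ put $d=d_t(c)$ and $\varphi=\frac d2(e_t+e_t')$, and consider adding to the called function the pieces
\begin{equation}\label{eq:pieces}
\varsigma\langle u_j+\varphi,\cdot\rangle-(t-1)\tau_j-c,\qquad j\text{ active}.
\end{equation}
The resulting proximal point $x$ equals $y$ minus $\gamma$ times a convex combination of slopes. So its component in the plane of $e_t,e_t'$ is $-\varsigma\gamma\mu\varphi$ for some $\mu\in[0,1]$, and
$$
Z:=-\varsigma\langle\varphi,x\rangle=-\varsigma\langle de_t,x\rangle=\gamma\mu d^2/2 .
$$
As a function of $c$, the number $Z$ is nonnegative, bounded and continuous. Hence some $c\ge0$ satisfies $c=\eps Z$. We add the pieces \eqref{eq:pieces} for this $c$, return $x$ and its value, and update each active scenario:
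\begin{equation}\label{eq:charges}
\begin{aligned}
\xi_j&\leftarrow\xi_j-\varsigma(\theta/d)\,e_t'&&\text{if }c<\theta D_j/2,\\
u_j&\leftarrow u_j+(1+\eps)\,d\,e_t&&\text{if }c+Z>\tau_j .
\end{aligned}
\end{equation}

\begin{lemma}[Resisting oracle]\label{lem:resist}
Let $j$ be active after the last call, and let $\hat x$ be the output of the method. By adding pieces whose slopes have squared norm at most $\|u_j\|^2+\eps^2$, one can complete $g$ and $h$, consistently with all answers, so that $F=g+h$ has a minimizer $x^*$ with
$$
\|x^*\|^2=D_j^2\Big(\|\xi_j\|^2+\frac{\theta^2}{4\eps^2}\Big)\qquad\text{and}\qquad F(\hat x)-F^*\ge(1-2\eps)\theta D_j .
$$
\end{lemma}
\begin{proof}
We claim that after $t$ calls every active $j$ has two properties.
\begin{itemize}
\item[(i)] $g\ge\langle u_j,\cdot\rangle-t\tau_j$ at the points returned for $g$, and $h\ge-\langle u_j,\cdot\rangle-t\tau_j$ at the points returned for $h$.
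\item[(ii)] Every piece is at most $-\theta D_j/2$ at the point $D_j\xi_j$.
\end{itemize}
The vectors $e_t,e'_t$ are orthogonal to all earlier answers and slopes. So by (i) the pieces \eqref{eq:pieces} preserve the earlier answers, and only the new point and the new pieces need checking.

At the new point $x$, the called function is at least $\varsigma\langle u_j,x\rangle-(t-1)\tau_j-(c+Z)$, with $u_j$ taken before the update. Either $c+Z\le\tau_j$, or the update lowers $\varsigma\langle u_j,x\rangle$ by $(1+\eps)Z=c+Z$. This gives (i). For (ii), every $u_i$ is orthogonal to every $\xi_j$. So a new piece is at most $\varsigma D_j\langle\varphi,\xi_j\rangle-c$ at $D_j\xi_j$. The first term is $-\theta D_j/2$ if $\xi_j$ was updated. Otherwise it is zero, and $c\ge\theta D_j/2$.

After the last call, choose a unit vector $e$ orthogonal to $\hat x$, to the query points and to all $e_t,e_t'$. Add the pieces
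$$
\langle\pm u_j+\eps e,\cdot\rangle-\eps\theta D_j\qquad\text{and}\qquad\langle\pm u_j,\cdot\rangle-\theta D_j/2,
$$
with the plus sign for $g$ and the minus sign for $h$. By (i) they preserve all answers. The first kind gives $F(\hat x)\ge-2\eps\theta D_j$, and the second gives $F\ge-\theta D_j$ everywhere. At $x^*=D_j(\xi_j-\theta e/(2\eps))$ all pieces are at most $-\theta D_j/2$, so $F(x^*)=-\theta D_j=F^*$.
\end{proof}

The two updates in \eqref{eq:charges} add $\theta^2/d^2$ to $\|\xi_j\|^2$ and $(1+\eps)^2d^2$ to $\|u_j\|^2$. A method that knows the scale can force both at every call. We now hide the scale, so that each sum is halved.

\begin{lemma}[Hiding the scale]\label{lem:balance}
Let $\eps=1/H$ for an integer $H\ge2$, let $K=200H^4$, $k\ge K$ and $\theta=2/k$. Start with the active set $\{0,\dots,H^K-1\}$. The functions $d_t$ and the later active sets can be chosen so that all slopes in \eqref{eq:pieces} have norm at most $1+3\eps$, and some scenario $j$ that is active at the end satisfies
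$$
\|\xi_j\|^2\le(1+2\eps)^2+\eps,\qquad\|u_j\|^2\le(1+\eps)^2+\eps .
$$
\end{lemma}
\begin{proof}
Put $\chi=1+\log_R(2c/\theta)$, with $\chi=-\infty$ for $c=0$. The first update in \eqref{eq:charges} occurs only if $\chi<j+1$. The second requires $c>\eps\tau_j/(1+\eps)\ge\theta D_j/(2R)$, so it occurs only if $\chi>j$.

Draw $j$ uniformly from $\{0,\dots,H^K-1\}$, and let $I_1,\dots,I_K$ be its digits in base $H$, most significant first. Split the calls into $K$ consecutive phases of at most $2k/K$ calls. In phase $i$, the active scenarios are those that share the first $i-1$ digits of $j$. They form a block $\{b,\dots,b+l-1\}$. In this phase we use
$$
d_t(c)^2=\frac1{k(\psi+\eps)},\qquad\text{where }\psi=\min\big\{1,[(\chi-b)/l]_+\big\}.
$$
This is continuous in $c$. The calls and answers up to the end of phase $i$ depend only on $I_1,\dots,I_{i-1}$.

Consider a call in phase $i$ and an active scenario whose $i$-th digit is $I_i$. Its $\|\xi\|^2$ can grow only if $\psi\le(I_i+1)/H$, and then by $4(\psi+\eps)/k$. Its $\|u\|^2$ can grow only if $\psi\ge I_i/H$, and then by $(1+\eps)^2/(k(\psi+\eps))$. Given the earlier digits, these two conditions have probabilities at most $1-\psi+\eps$ and $\psi+\eps$.

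Let $X_i$ and $Y_i$ be the sums of these two amounts over the calls of phase $i$ at which the respective condition holds. Since $4(\psi+\eps)(1-\psi+\eps)\le(1+2\eps)^2$,
$$
\sum_i\EE[X_i\mid I_1,\dots,I_{i-1}]\le(1+2\eps)^2,\qquad\sum_i\EE[Y_i\mid I_1,\dots,I_{i-1}]\le(1+\eps)^2 .
$$
Each amount is at most $4H/k$, so $0\le X_i,Y_i\le8H/K$. Martingale differences are orthogonal. So by Chebyshev's inequality, each of $\sum_iX_i$ and $\sum_iY_i$ exceeds its bound above by more than $\eps$ with probability at most $64H^2/(K\eps^2)<1/2$. Fix $j$ for which neither does. This gives the bounds on $\xi_j$ and $u_j$.

Finally, a slope added in phase $i$ has squared norm at most
$$\sum_{i'<i}Y_{i'}+\frac{8H}K+\frac H{2k}\le(1+\eps)^2+3\eps\le(1+3\eps)^2 .\qedhere$$
\end{proof}

\begin{theo}[The price of the step size]\label{thm:price}
Let $\eps\in(0,1)$, $M>0$, $0<D_{\min}\le D_{\max}$ and $\rho=D_{\max}/D_{\min}$. Consider problems satisfying (A1)--(A3) in which $g$ is $M$-Lipschitz. Consider deterministic methods that know $L,M,D_{\min},D_{\max},k$, make at most $k$ proximal calls in total and at most $k$ gradient calls, and output a point $\hat x$.
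\begin{itemize}
\item[(a)] If $k\ge C_\eps\Lambda^2$, there is a method such that, in every dimension and for every $D\in[D_{\min},D_{\max}]$ with $\|x^*\|\le D$,
$$
F(\hat x)-F^*\le(2+\eps)\frac{MD}k+C_\eps\Lambda^2\,\frac{LD^2}{k^2}.
$$
\item[(b)] If $k\ge C_\eps$, $p\ge3k+2$ and $\rho\ge k^{C_\eps}$, then for every method there are $D\in[D_{\min},D_{\max}]$ and a problem with $f=0$, with $g$ and $h$ both $M$-Lipschitz, and with $\|x^*\|\le D$, such that
$$
F(\hat x)-F^*\ge(2-\eps)\frac{MD}k .
$$
\item[(c)] For $\rho=1$, statement (a) holds with $1+\eps$ in place of $2+\eps$. Statement (b), without its condition on $\rho$, holds with $1-\eps$ in place of $2-\eps$.
\end{itemize}
\end{theo}
\begin{proof}
It suffices to prove each statement with $\mathcal O(\eps)$ in place of $\eps$, for $\eps=1/H\le1/6$.

(a) Choose an integer $n\ge1/\eps$, of order $C_\eps\Lambda^2$, so large that Theorem~\ref{thm:search} uses at most $(2+2\eps)n$ probes. Let $N=\lfloor(2+4\eps)n\rfloor$ and $B=\lfloor(k/N-1)/2\rfloor$. The budget then allows $N$ probes from Lemma~\ref{lem:long}, at step sizes up to $\Gamma=\eps^2B/(4L)$, which is infinite if $L=0$. The assumption on $k$ ensures that $B\ge1/\eps$ and $Qn\ge(1-\mathcal O(\eps))k$.

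Apply Theorem~\ref{thm:search} to the pairs $(Q\ell,Qm)$ on the range $[D_{\min}/M,\min\{D_{\max}/M,\Gamma\}]$, if it is nonempty. For $D\le M\Gamma$, the gap of the valid pairs $(\ell,m)$ is then at most
$$\frac{2DM}{Qn}\le(2+\mathcal O(\eps))\frac{MD}k .$$
If $L>0$, spend $\lceil\eps n\rceil\le2\eps n$ further probes on Lemma~\ref{lem:constant} with step $\Gamma$. For $D>M\Gamma$ the gap is then at most $2D^2/(\Gamma Q\eps n)\le C_\eps\Lambda^2LD^2/k^2$. The point $\hat x=\bar z$ of \eqref{eq:meaning} satisfies the claim in both cases.

(b) After rescaling the functions and the space, we may assume that $M=D_{\min}=1+3\eps$. Lemmas~\ref{lem:balance} and~\ref{lem:resist} give $M$-Lipschitz functions $g,h$ and an index $j<H^K$. Since $\theta^2/(4\eps^2)=H^2/k^2\le\eps$, we have $\|x^*\|\le D:=(1+3\eps)D_j$. Moreover
$$
F(\hat x)-F^*\ge\frac{2(1-2\eps)}{(1+3\eps)^2}\cdot\frac{MD}k .
$$
The radius $D$ lies in the given range, because $1\le D_j\le(kH^2)^{H^K}\le k^{2H^K}\le\rho$.

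(c) For the upper bound, make one probe from Lemma~\ref{lem:long} at $(0,0,\gamma)$, with $B=\lfloor(k-1)/2\rfloor$, $\Gamma=\eps^2B/(4L)$ and $\gamma=\min\{D/M,\Gamma\}$. The gap is at most $(2DM+D^2/\Gamma)/Q$, and $Q\ge(2-\mathcal O(\eps))k$. For the lower bound, use the single scenario $j=0$ with $\theta=1/k$ and $d_t^2=1/k$. Then $\|\xi_0\|\le1$ and $\|u_0\|\le1+\eps$, and we conclude from Lemma~\ref{lem:resist} as in (b).
\end{proof}

The theorem also tells us what a step size rule can hope for. Over a wide range of scales, no deterministic rule can save more than Algorithm~\ref{alg:search} does, and advance knowledge of the best step size is worth half of the proximal calls. We have not determined the exact price when $\rho$ is bounded by a fixed power of $k$, or for randomized methods, and we do not know whether the term $\Lambda^2$ is optimal.

\end{document}
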